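# Preserving All Neighbourhoods Just Above the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Projection-indexed outlier detection maps $n$ data points to $t$ dimensions, collects candidate neighbours there, and selects the true $k$ nearest neighbours by their original distances. Its guarantee under random projection needs $t$ of order $\log n$. We locate the threshold for $t$ when any map is allowed. If the balls of a finite metric data set grow with exponent at most $\gamma$, then for every integer $t>\gamma$, a single map into the grid $\mathbb Z^t$ keeps the $k$ nearest neighbours of *every* point among its $O(k)$ nearest, for *all* $k$ at once. The constant depends only on $t$ and the growth parameters, and all Local Outlier Factors are recovered exactly. The map is nonlinear and data-dependent. In the worst case no map succeeds for $t<\gamma$, and linear maps need $\Omega(\log n)$ dimensions even when $\gamma=1$. For arbitrary similarity rankings, we characterise the necessary grid dimension to within one. We also show that for any Euclidean data, $O(\epsilon^{-2}\log(2n/k))$ dimensions preserve the $k$-nearest-neighbour distance of every point, up to a factor $1\pm\epsilon$ and a 1% change in $k$.

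**Keywords**—Anomaly detection; Dimensionality reduction; Intrinsic dimension

## I. INTRODUCTION

Local outlier scores are computed from nearest neighbours, which are difficult to index in high dimensions. De Vries, Chawla and Houle [1] proposed Projection-Indexed Nearest-Neighbours (PINN) for computing the Local Outlier Factor (LOF) [2]. PINN projects the data to $t$ dimensions, retrieves the $h$ nearest neighbours of each point in the image, and keeps the best $k$ under the original distance.

Their analysis takes $t=\Theta(\epsilon^{-2}\log n)$. Their experiments succeed with small $t$ and with $h=2k$ or $3k$, and they advise choosing $t$ above the intrinsic dimension. We ask whether exceeding the intrinsic dimension is enough to obtain $h=O(k)$ at every point.

### A. Typical Points vs. Every Point

A random projection to few dimensions usually respects the neighbourhood of any one point in a set of low intrinsic dimension [3], [4]. Anomaly detection asks for more. Its output is a handful of exceptional points, so a map that damages a small fraction of the neighbourhoods may change the whole output. LOF is also commonly examined over a range of $k$, so one map should serve all of them.

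### B. Example

Consider the points $1,2,\dots,n-1$ and $2n$ on a line, essentially as in [5]. The last point alone raises the expansion rate of Karger and Ruhl [6] to order $n/k$. A bound stated through that rate then prescribes $\Omega(n)$ candidates for all points. We instead measure growth separately at each point, through a quantity called its *load*. In this example, every point but the outlier has load $O(k)$.

### C. Embeddings and Intrinsic Dimension

The strongest general guarantee we know of comes from Assouad's theorem [7], as refined by Naor and Neiman [8]. Under bounded growth it gives $h=O(k)$ in a dimension that is an unspecified multiple of the doubling dimension. Those maps also keep distant points apart. They therefore need $2\gamma+1$ dimensions on fine samples of certain $\gamma$-dimensional complexes, by the van Kampen–Flores theorem [9].

For graphs of growth exponent $\gamma$, Krauthgamer and Lee [10] found grid embeddings with short edges in dimension $O(\gamma\log\gamma)$. Bernshteyn and Yu [11] obtained dimension $O(\gamma)$.

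On a grid, serving all $k$ at once forces the map to respect volume at every scale, with no loss that accumulates over the scales. For lattice data this was achieved by Stong [12], whose bijections $\mathbb Z^a\to\mathbb Z^t$, for $a<t$, have Hölder exponent exactly $a/t$. Stong's construction underlies the recent solution of Arnold's problem on space-filling surfaces [13]. Our main theorem gives injections with this critical scaling for all data of bounded growth.

### D. Contributions

We prove the following. Growth and load are defined in Section II.

- Every finite metric space has a map into $\mathbb Z^t$ under which each point needs a number of candidates bounded by its own load, taken with any fixed exponent $s<t$. The bound holds up to a factor polynomial in the doubling dimension (Theorem 1). Growth exponent $\gamma<t$ gives $h=O(k)$ for all points and all $k$ (Corollary 1).
- For arbitrary rankings, a shortest-path quantity determines the required grid dimension to within one (Theorem 2).
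- For $t<\gamma$, some Euclidean data need polynomially many candidates under every map (Theorem 3). For linear maps this happens for every fixed $t$, even with $\gamma=1$ (Theorem 4).
- For any Euclidean data, $O(\epsilon^{-2}\log(1/\delta))$ dimensions preserve all but $\delta n$ of the distances from every point to within $1\pm\epsilon$ (Theorem 5).

For non-integer $\gamma$, the least dimension in which $h=O(k)$ can be guaranteed is thus exactly $\lfloor\gamma\rfloor+1$. For integer $\gamma$ it is $\gamma$ or $\gamma+1$, and we do not decide which. Our construction reads all pairwise distances, so it is not itself a sub-quadratic algorithm.

## II. BACKGROUND

### A. Local Outlier Factor and PINN

Let $(D,d)$ be a metric space with $n\ge2$ points, and let $B(p,r)$ be the closed ball about $p$. For $1\le k<n$, write $d_k(p)$ for the distance from $p$ to its $k$-th nearest other point, and $N_k(p)=B(p,d_k(p))\setminus\{p\}$. In the form used in [1], $LOF(p)$ is the mean of $d_k(p)/d_k(q)$ over $q\in N_k(p)$. On $\mathbb R^t$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm.

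*Definition 1:* The *candidate count* of $p$ under a map $f:D\to\mathbb R^t$ is
$$h_k(p)=\max_{q\in N_k(p)}\#\{x\ne p:\ |f(x)-f(p)|\le|f(q)-f(p)|\}.$$

If each $p$ examines at least $h_k(p)$ candidates, PINN finds every $N_k(p)$ and $d_k(p)$, and hence every LOF exactly.

### B. Intrinsic dimensionality

*Definition 2:* $D$ has *$(A,\gamma)$-growth*, where $\gamma>0$, if $|B(p,cr)|\le Ac^\gamma|B(p,r)|$ for all $p\in D$, $r>0$ and $c\ge1$.

In the terminology of [1], the $(1,c)$-expansion rate is at most $Ac^\gamma$ for every $c$. The *doubling constant* $\lambda\ge 2$ is the least number such that every ball can be covered by $\lambda$ balls of half its radius. Its logarithm is the doubling dimension.

*Definition 3:* For $s>0$, the *load* of $p$ at radius $r>0$ is
$$H_s(p,r)=\max_{c\ge1}\ |B(p,cr)|/c^{s}.$$

The load is at most $n$, is nondecreasing in $r$, and satisfies $H_s(p,2r)\le2^sH_s(p,r)$.

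*Lemma 1:* Under $(A,\gamma)$-growth, $\lambda\le9^\gamma A$, and $|B(p,c\,d_k(p))|\le Ac^\gamma k$ for all $c\ge1$.

*Proof:* Take a maximal subset of $B(p,r)$ with pairwise distances above $r/2$. The balls of radius $r/2$ about its points cover $B(p,r)$. The balls $B(x,r/4)$ about its points are disjoint subsets of $B(p,5r/4)$, which lies in each $B(x,9r/4)$. Each therefore holds at least a fraction $1/(9^\gamma A)$ of $B(p,5r/4)$, which proves the first claim. For the second, use $|B(p,r)|\le k$ for $r<d_k(p)$, and let $r$ tend to $d_k(p)$. ■

### C. Tools

We use three published results.

- *Local lemma* (see [14]). Suppose finitely many events are determined by independent variables. If each has probability at most $\pi$ and shares variables with at most $\Gamma$ others, and $e\pi(\Gamma+1)\le1$, then some outcome avoids them all.
- *Assouad's theorem* [7]. For $0<\theta<1$, the metric $d^\theta$ embeds in a Euclidean space with distortion depending only on $\lambda$ and $\theta$.
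- *Matrix deviation* [15]. Let $T$ be a symmetric subset of the unit ball of $\mathbb R^m$, and let $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$ for a standard Gaussian vector $g$. Let $\Pi$ be a $t\times m$ matrix with independent $N(0,1/t)$ entries. With probability at least $1-2e^{-u^2}$,
$$\sup_{z\in T}\big||\Pi z|-|z|\big|=O\big((w(T)+u)/\sqrt t\big).$$

## III. NEIGHBOURHOOD-PRESERVING LAYOUTS

Fix an integer $t\ge1$ and a real $0<s<t$. In this section, implied constants depend only on $t$.

We build the map from coarse scales to fine ones, applying the local lemma at each scale as in [10]. Each step spreads the points with smooth noise. Noise alone could raise the density of the image by a constant factor at every step, so we follow it with a deformation of $\mathbb R^t$ that restores the bound on the expected density exactly. The deformation stretches distances, and the gap between $s$ and $t$ pays for the stretch.

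### A. Local scales

Since the density of the data varies, we index scales by a number of points $\mu\ge1$. Define
$$r_\mu(p)=\min_{\mu<i\le n}d_{i-1}(p)\,(\mu/i)^{1/s},\qquad e_\mu(p,q)=\frac{d(p,q)}{\min\{r_\mu(p),r_\mu(q)\}}.$$
For $\mu\ge n$ we set $r_\mu=\infty$ and $e_\mu=0$.

*Lemma 2:*

1. $|B(p,r_\mu(p))|\le\mu$. For $\mu<n$, the function $r_\mu$ is positive and 1-Lipschitz.
2. If $1\le\mu'\le\mu$, then $e_\mu\le(\mu'/\mu)^{1/s}e_{\mu'}$.
3. If $p\neq q$ and $2^sH_s(p,d(p,q))\le\mu$, then $e_\mu(p,q)\le1$.

*Proof:* We may assume $\mu<n$. Each $d_{i-1}$ is positive and 1-Lipschitz, and $r_\mu(p)<d_{\lfloor\mu\rfloor}(p)$. This gives part 1. Decreasing $\mu$ enlarges the range of the minimum, so $r_{\mu'}\le(\mu'/\mu)^{1/s}r_\mu$. This gives part 2.

For part 3, put $r=2d(p,q)$, so that $H_s(p,r)\le\mu$. Suppose $r>r_\mu(p)$. Then for some $i>\mu$, the number $c=\max\{1,d_{i-1}(p)/r\}$ is less than $(i/\mu)^{1/s}$. Thus $|B(p,cr)|\ge i>\mu c^s$, a contradiction. Hence $r_\mu(p)\ge2d(p,q)$, and $r_\mu(q)\ge d(p,q)$ by part 1. ■

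We call a map $F$ on $D$ *$(\mu,\ell)$-smooth* if $\|F(p)-F(q)\|\le\ell\,e_\mu(p,q)$ for all $p,q$.

### B. Smooth noise

The next lemma uses exponentially shifted distances, as in [16], and the distance-ratio metric from geometric function theory. Put $\tau=\ln(1+\lambda^3)$ and $\beta=24\tau$.

*Lemma 3:* For each $\mu\ge1$ there is a random function $U:D\to[0,1]$, determined by finitely many independent variables, such that:

1. each $U(p)$ is uniform on $[0,1]$;
2. $U$ is always $(\mu,\beta)$-smooth;
3. $U(p)$ and $U(q)$ depend on disjoint sets of variables unless $e_\mu(p,q)\le1$.

*Proof:* If $\mu\ge n$, use one uniform variable for all points. Otherwise write $r=r_\mu$ and $\rho=\ln(1+e_\mu)$. Since $r(q)\le r(p)+d(p,q)$,
$$1+\frac{d(p,x)}{r(p)}\le\Big(1+\frac{d(p,q)}{r(p)}\Big)\Big(1+\frac{d(q,x)}{r(q)}\Big),$$
and so $\rho$ is a metric. Choose a maximal set $S\subseteq D$ with pairwise $\rho$-distances above $1/6$, and let $I(p)=\{y\in S:\rho(p,y)\le1/3\}$.

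Each $y\in I(p)$ lies in $B(p,0.4r(p))$ and has $r(y)\ge0.6r(p)$. Distinct members of $I(p)$ are therefore more than $0.1r(p)$ apart. Covering the ball by $\lambda^3$ balls of radius $0.05r(p)$ shows that $|I(p)|\le\lambda^3$.

Draw independent variables $\xi_y\in[0,\tau]$, for $y\in S$, with distribution function $\Theta(v)=(1-e^{-v})/(1-e^{-\tau})$ on that interval. Set
$$V(p)=\max_{y\in S}\big(\xi_y-6\tau\rho(p,y)\big).$$
The member of $S$ nearest to $p$ under $\rho$ contributes at least $-\tau$, while those outside $I(p)$ contribute less. So $V(p)$ depends only on the variables indexed by $I(p)$. If $I(p)$ meets $I(q)$, then $\rho(p,q)\le2/3<\ln2$, and hence $e_\mu(p,q)\le1$.

The distribution function of $V(p)$ is $\Phi_p(v)=\prod_{y\in I(p)}\Theta_y$, where $\Theta_y=\Theta(v+6\tau\rho(p,y))$. Almost everywhere $\Theta'\le1-\Theta+\lambda^{-3}$, so
$$\Phi_p'(v)\le\sum_{y\in I(p)}(1-\Theta_y)\prod_{x\in I(p)\setminus\{y\}}\Theta_x+1\le2.$$
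The last step holds because the summands are probabilities of disjoint events.

Let $U(p)=\Phi_p(V(p))$. This satisfies parts 1 and 3. Put $\eta=6\tau\rho(p,q)$. We always have $|V(p)-V(q)|\le\eta$, so $\Phi_q(v)\le\Phi_p(v+\eta)$ for all $v$. Therefore
$$U(q)\le\Phi_p(V(p)+2\eta)\le U(p)+4\eta.$$
Since $\rho\le e_\mu$, part 2 follows by symmetry. ■

### C. Restoring uniform density

For a positive integer $\ell$, let $\phi(x)=\max\{0,4\ell-|x|\}/(16\ell^2)$. This is the density of a sum of two independent uniform variables on $[-2\ell,2\ell]$. That interval has integer length, so $\sum_{a\in\mathbb Z}\phi(x-a)=1$. Put $K(y)=\prod_{i=1}^t\phi(y_i)$.

We correct the density one coordinate at a time, in the manner of Knothe [17].

*Lemma 4:* There is a constant $L=L(t)\ge1$ with the following property. Suppose $\|z_a-a\|\le\ell$ for all $a\in\mathbb Z^t$, and let $u(y)=\sum_aK(y-z_a)$. Then $u\ge4^{-t}$. Moreover, there is an $L$-Lipschitz homeomorphism $\Psi$ of $\mathbb R^t$ such that $\|\Psi(y)-y\|\le\ell$ for all $y$, and $\operatorname{vol}\Psi(E)=\int_Eu$ for all Borel sets $E$.

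*Proof:* Let $z_a^i$ take its first $i$ coordinates from $a$ and the rest from $z_a$. Put $u_i(y)=\sum_aK(y-z_a^i)$, so that $u_0=u$ and $u_t=1$. At least $(2\ell)^t$ lattice points lie within $\ell$ of $y$, and each contributes at least $(8\ell)^{-t}$. Hence $u_i\ge4^{-t}$.

Fix $i\ge1$, and let $\Phi$ be the distribution function of $\phi$. For $y\in\mathbb R^t$ and $x\in\mathbb R$, define
$$G(y,x)=\sum_a\big[\Phi(x-a_i)-\Phi(y_i-z_{a,i})\big]\prod_{j\ne i}\phi(y_j-z^i_{a,j}).$$
The sum is locally finite. Its derivative in $y_i$ is $-u_{i-1}(y)$. Its derivative in $x$ is $u_i$, evaluated at $y$ with $y_i$ replaced by $x$. Term by term, $G(y,y_i-\ell)\le0\le G(y,y_i+\ell)$. So $G(y,\cdot)$ has a unique zero $\psi(y)$, and $|\psi(y)-y_i|\le\ell$.

Let $\Psi_i$ replace $y_i$ by $\psi(y)$. On each line parallel to the $i$-th axis it is an increasing $C^1$ bijection, with $u_i(\Psi_i(y))\,\partial_i\psi(y)=u_{i-1}(y)$.

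Suppose $\|y'-y\|\le\ell$ and $x=\psi(y)$. Only the $O(\ell^t)$ terms with $\|a-y\|\le6\ell$ contribute to $G(y,x)$ or $G(y',x)$. Each is $O(\ell^{-t})$-Lipschitz in $y$, so $|G(y',x)|=O(\|y'-y\|)$. Since $\partial G/\partial x\ge4^{-t}$, we obtain $|\psi(y')-\psi(y)|=O(\|y'-y\|)$.

Thus $\Psi_i$ is an $O(1)$-Lipschitz homeomorphism, and Fubini's theorem gives $\int_{\Psi_i(E)}u_i=\int_Eu_{i-1}$. The map $\Psi=\Psi_t\circ\dots\circ\Psi_1$ changes each coordinate once and has all the stated properties. ■

### D. Refining a layout

A *$(\mu,\ell)$-layout* consists of a $(\mu,\ell)$-smooth map $F:D\to\mathbb R^t$ and an injection $\sigma:D\to\mathbb Z^t$, with $\|F(p)-\sigma(p)\|\le\ell$ for all $p$. The matching argument at the end of the next proof follows Laczkovich [18].

*Lemma 5:* There is a constant $C_1=C_1(t)\ge1$ with the following property. Let $M$ and $\ell'$ be positive integers, let $\ell=M\ell'$ and $\mu'\ge1$, and suppose
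$$(\mu/\mu')^{1/s}\ge C_1\beta M,\qquad(\ell')^t\ge C_1M^{4t}\mu.\tag{1}$$
Then every $(\mu,\ell)$-layout $(F,\sigma)$ yields a $(\mu',\ell')$-layout $(F',\sigma')$ with $\|F'(p)-F(p)\|\le5\ell$ for all $p$.

*Proof:* Take independent copies $U_1,\dots,U_{2t}$ of the function in Lemma 3. Define $Y:D\to\mathbb R^t$ by
$$Y_i=F_i+4\ell(U_{2i-1}+U_{2i}-1).$$
Then $Y(p)$ has density $K(\cdot-F(p))$, and $Y$ is $(\mu,9\beta\ell)$-smooth.

Apply Lemma 4 with $z_{\sigma(p)}=F(p)$, and with $z_a=a$ at all other lattice points. Set $F'=\Psi\circ Y$, so that $\|F'(p)-F(p)\|\le5\ell$. By Lemma 2(2) and (1), $F'$ is $(\mu',\ell')$-smooth provided that $C_1\ge9L$. It remains to choose an outcome for which $\sigma'$ exists.

*Choosing the outcome.* Tile $\mathbb R^t$ by a grid of half-open *cells* of side $w=\ell'/(4L)$. Take a second grid of half-open cubes of side $\ell$, and divide $D$ into *groups* according to the cube containing $\sigma(p)$. Each group has at most $\ell^t$ points.

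The *range* of a group is the box formed by the cells that meet the closed $5\ell$-neighbourhood of its cube. It always contains $Y(p)$ for each member $p$. A range has $O(M^t)$ cells, and a cell belongs to $O(1)$ ranges.

For a group $P$ and a cell $Q$ in its range, let $N(P,Q)$ count the points $p\in P$ with $Y(p)\in Q$. Call the pair *bad* if
$$|N(P,Q)-\mathbb EN(P,Q)|>c_0M^{-t}w^t,$$
where the small constant $c_0=c_0(t)$ is fixed below, independently of $C_1$.

By Lemmas 2(1) and 3(3), each $Y(p)$ is independent of $Y(q)$ for all but at most $\mu$ points $q$. Hence $\operatorname{Var}N(P,Q)\le\ell^t\mu$. By Chebyshev's inequality and (1), a pair is bad with probability
$$O\big(M^{3t}\mu/(\ell')^t\big)=O(M^{-t}/C_1).$$

If $Y(p)$ and $Y(q)$ share a variable, then $e_\mu(p,q)\le1$, and so $\|\sigma(p)-\sigma(q)\|\le3\ell$. Each bad event therefore shares variables with $O(M^t)$ others. For large $C_1$, the local lemma supplies an outcome with no bad pair.

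*Matching to the lattice.* Let $W\subseteq D$, and let $E$ be the union of the cells that meet $Y(W)$. Form $E^+$ by adding all cells that share a facet with a cell of $E$, and let $b$ be the number of cells added.

Consider the number of points that a group sends into $E$. If the range of the group lies inside $E$ or misses $E$, this number equals its expectation. Every other range contains an added cell, so there are $O(b)$ other groups. Each exceeds its expectation by $O(c_0w^t)$. Fix $c_0$ so that the total excess is at most $4^{-t}bw^t$. Using $u\ge4^{-t}$ on the added cells,
$$|W|\le\int_E\sum_{p\in D}K(y-F(p))\,dy+4^{-t}bw^t\le\int_{E^+}u=\operatorname{vol}\Psi(E^+).$$

Thus $\Psi(E^+)$ meets at least $|W|$ of the unit cubes centred at lattice points. Every point of $\Psi(E^+)$ lies within $2Lw=\ell'/2$ of $F'(W)$, so these lattice points lie within $\ell'$ of $F'(W)$. Hall's theorem now gives an injection $\sigma'$ with $\|\sigma'(p)-F'(p)\|\le\ell'$. ■

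## IV. GRID-INDEXED NEAREST NEIGHBOURS

Algorithm 1 applies Lemma 5 at successive scales. It leads to the main result.

---

**Algorithm 1** Neighbourhood-preserving layout

*Input:* The data set $D$, its doubling constant $\lambda$ or an upper bound on it, and $s<t$.

*Output:* An injection $f:D\to\mathbb Z^t$.

1) Set $M=\lceil(C_1\beta)^{s/(t-s)}\rceil$, $\mu_j=M^{tj}$ and $\ell_j=\lceil C_1^{1/t}\rceil M^{j+5}$. Let $J$ be the least index with $\mu_J\ge2^sn$.
2) Set $F_J=0$, and let $\sigma_J$ be any injection into the lattice points of norm at most $\ell_J$.
3) For $j=J,\dots,1$, refine the $(\mu_j,\ell_j)$-layout $(F_j,\sigma_j)$ to a $(\mu_{j-1},\ell_{j-1})$-layout by Lemma 5.
4) Return $f=\sigma_0$.

---

*Theorem 1:* For every integer $t\ge1$ and real $0<s<t$ there is a constant $C=C(s,t)$ with the following property. Every finite metric space with doubling constant $\lambda$ has an injection $f:D\to\mathbb Z^t$ such that, for all $p\ne q$ and all $k$,
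$$\|f(p)-f(q)\|^t\le C(\log_22\lambda)^C\,H_s(p,d(p,q)),$$
$$h_k(p)\le C(\log_22\lambda)^C\,H_s(p,d_k(p)).$$

*Proof:* The parameters of Algorithm 1 satisfy $M\ge2$, $M^{t/s}\ge C_1\beta M$ and $\ell_{j-1}^t\ge C_1M^{4t}\mu_j$. So (1) holds at every step. For each $j$,
$$\|f(p)-F_j(p)\|\le\ell_0+5(\ell_1+\dots+\ell_j)\le10\ell_j.$$

Put $H=H_s(p,d(p,q))$, and let $j$ be the least index with $\mu_j\ge2^sH$. Then $1\le j\le J$ and $\mu_j<M^t2^sH$. By Lemma 2(3), $\|F_j(p)-F_j(q)\|\le\ell_j$. Therefore
$$\|f(p)-f(q)\|^t\le(21\ell_j)^t=(21\ell_0)^t\mu_j\le2^s(21\ell_0M)^tH.$$
Both $\ell_0$ and $M$ are polynomially bounded in $\beta=O(\log2\lambda)$, which proves the first inequality.

The Euclidean ball about $f(p)$ through $f(q)$ contains at most $(3\sqrt t\,\|f(p)-f(q)\|)^t$ lattice points. Since $f$ is injective, the second inequality follows. ■

For fixed $s$ and $t$, the algorithm takes expected polynomial time, given real arithmetic with elementary functions and uniform random numbers. The local lemma is made constructive by resampling [14]. Evaluating $\Psi$ requires solving piecewise quadratic equations, and each $\sigma_j$ is a bipartite matching.

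### A. Data of bounded growth

*Corollary 1:* Let $D$ have $(A,\gamma)$-growth, and let $t>\gamma$ be an integer. There is a map $f:D\to\mathbb Z^t$ with $h_k(p)\le C'k$ for all $p$ and all $k$, where $C'$ depends only on $A$, $\gamma$ and $t$. With this map and $h=\lceil C'k\rceil$, PINN computes every LOF exactly.

*Proof:* Take $s=\gamma$. Lemma 1 bounds $\lambda$ and gives $H_s(p,d_k(p))\le Ak$. ■

If instead $s<t\le\gamma$, then $\min\{n,Ac^\gamma k\}\le n^{1-s/\gamma}(Ak)^{s/\gamma}c^s$. Theorem 1 then gives
$$h_k(p)=O\big(k\,(n/k)^{1-s/\gamma}\big).\tag{2}$$

Anomalies can destroy bounded growth, but on average they add little to the loads of the other points.

*Corollary 2:* Let $D=D_0\cup Z$, where $D_0$ has $(A,\gamma)$-growth, $\gamma<t$, and $Z$ is any set of at most $|D_0|$ further points. There is a map $f:D\to\mathbb Z^t$ such that, for every $k<|D_0|$, the mean of $h_k(p)$ over $D_0$ is $O(k\log^Cn)$. The constants depend only on $A$, $\gamma$ and $t$.

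*Proof:* Take $s=(\gamma+t)/2$, and let $r_p\ge d_k(p)$ be the $k$-th neighbour distance of $p$ within $D_0$. By Lemma 1,
$$H_s(p,r_p)\le Ak+\sum_{x\in Z}\min\{1,r_p/d(p,x)\}^s.$$
Fix $x\in Z$, and let $p$ be its $i$-th closest point of $D_0$, where $i>k$. The ball $B(p,2d(p,x))$ holds at least $i$ points of $D_0$, so Lemma 1 gives $r_p/d(p,x)\le2(Ak/i)^{1/\gamma}$. Since $s>\gamma$, the contributions of $x$ sum to $O(k)$ over all $p\in D_0$. The mean load is therefore $O(k)$, and Theorem 1 applies with $\lambda\le n$. ■

### B. Arbitrary rankings

Theorem 1 also yields a characterisation that needs no metric. Suppose each $p$ orders the other points in any way, giving $q$ the position $\operatorname{rank}_p(q)\in\{1,\dots,n-1\}$. Define the *overhead* in dimension $t$ as
$$\Lambda_t=\min_f\ \max_{p\ne q}\ \|f(p)-f(q)\|^t/\operatorname{rank}_p(q),$$
where $f$ ranges over injections into $\mathbb Z^t$. The first $k$ choices of every point can then be read from a cube of $O(\Lambda_tk)$ grid positions.

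Give each pair $\{p,q\}$ the length $\min\{\operatorname{rank}_p(q),\operatorname{rank}_q(p)\}^{1/s}$. Let $B_s(p,R)$ denote balls in the resulting shortest-path metric, and put
$$A_s=\max_{p,\ R\ge1}|B_s(p,R)|/R^s.$$

*Theorem 2:* For every system of rankings and all $0<s<t$,
$$3^{-t}A_t\le\Lambda_t\le C\,A_s(\log_22A_s)^C,$$
where $C$ depends only on $s$ and $t$.

*Proof:* An optimal map is $\Lambda_t^{1/t}$-Lipschitz for the path metric with exponent $t$, and $\Lambda_t\ge1$. Hence $|B_t(p,R)|\le(2\Lambda_t^{1/t}R+1)^t\le3^t\Lambda_tR^t$ for $R\ge1$.

For the upper bound, put $v(R)=\min\{n,\max\{1,R^s\}\}$. The ball $B_s(p,R)$ contains $p$ and all its choices of rank at most $R^s$, so $v(R)\le|B_s(p,R)|\le A_sv(R)$. The path metric with exponent $s$ thus has $(A_s,s)$-growth, and its doubling constant is at most $9^sA_s$. If $p\ne q$ are at path distance $R$, then $R\ge1$, and the load of $p$ at radius $R$ is at most $A_sR^s\le A_s\operatorname{rank}_p(q)$. Apply Theorem 1. ■

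For a family of data sets, let $s^*$ be the infimum of the exponents $s$ for which $A_s$ is bounded. The overhead is bounded in every dimension $t>s^*$ and unbounded in every dimension $t<s^*$.

## V. LOWER BOUNDS

### A. Arbitrary maps

The next theorem shows that the threshold in Corollary 1 cannot be lowered, and that the exponent of $n$ in (2) is sharp as $s\to t$. Its proof combines a graph modelled on Laakso's spaces [19] with a volume argument of the kind used for geometric separators [20].

*Theorem 3:* Let $t\ge1$ be an integer and $t<\gamma'<\gamma$. There are constants $A$ and $k$, and arbitrarily large Euclidean data sets with $(A,\gamma)$-growth, on which every map into $\mathbb R^t$ has $\max_ph_k(p)=\Omega(n^{1-t/\gamma'})$.

*Proof:* Choose integers $a,b\ge2$ such that $\kappa=1+\log_ba$ lies in $[\gamma',\gamma)$. Take the vertices $(x,\omega)$, where $1\le x<b^J$ is a position and $\omega=(\omega_0,\dots,\omega_{J-1})$ is a word over $a$ letters. The *level* of $x$ is the largest $j$ such that $b^j$ divides $x$. Join $(x,\omega)$ to $(x+1,\omega)$. Also join it to $(x,\omega')$ whenever the two words differ only at the level of $x$. Degrees are at most $a+1$, and $a^J\ge n^{1-1/\kappa}$.

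*Growth.* If $b^j>2R$, a ball of radius $R$ reaches at most one position of level $j$ or more. It therefore has at most $(2R+1)a^{j+1}$ vertices. Conversely, for $1\le j\le J$, any $\min\{b^j,b^J-1\}$ consecutive positions include every level below $j$. A ball of radius $4b^j$ thus has at least $(b^j-1)a^j$ vertices. So ball sizes are within constant factors of $\min\{n,\max\{1,R\}^\kappa\}$.

Apply Assouad's theorem with $\theta=\kappa/\gamma$. We obtain a Euclidean set with $(A,\gamma)$-growth in which $N_k(p)$ contains all graph neighbours of $p$, for constants $A$ and $k$.

*Connectivity.* Choose two independent uniform vertices $p=(x,\omega)$ and $q=(x',\omega')$. Walk from $p$ down to position 1. Then walk up to position $b^J-1$, changing $\omega_j$ to $\omega'_j$ at position $b^j$. Finally walk down to $q$. At each position of each leg the current word is uniform, so every edge is traversed at most $3a^{-J}$ times in expectation. Hence every real function $u$ on the vertices satisfies
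$$\mathbb E|u(p)-u(q)|\le3a^{-J}\sum_{\text{edges }vv'}|u(v)-u(v')|.\tag{3}$$

*Volume.* Let $f$ be any map, and put $h=\max_ph_k(p)$. We count images with multiplicity. Let $R_p$ be the largest distance from $f(p)$ to the image of a graph neighbour of $p$. The closed Euclidean ball of radius $R_p$ about $f(p)$ holds at most $h+1$ images. No location lies in more than $h+1$ of the corresponding balls of radius $R_p/2$, since doubling the largest of them would cover all their centres.

Put $\nu=1/(2\cdot9^t)$. Take a smallest closed ball holding at least $\nu n$ images, with centre $y$ and radius $R$. If $R=0$, then $h+1\ge\nu n$ and we are done. Otherwise, let $X$ be the set of points mapped within $2R$ of $y$. The ball of radius $2R$ is covered by $9^t$ balls of radius $R/2$, so $|X|\le n/2$.

Let $u(p)$ be $|f(p)-y|/R-1$, truncated to $[0,1]$. The left side of (3) is then at least $\nu$. An edge along which $u$ changes has an endpoint $p\in X$, and the change is at most $\alpha_p=\min\{1,R_p/R\}$. For $p\in X$, the ball of radius $\alpha_pR/2$ about $f(p)$ lies within $5R/2$ of $y$. Comparing volumes gives $\sum_X\alpha_p^t\le5^t(h+1)$. By (3) and Hölder's inequality,
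$$\nu\le15(a+1)\,a^{-J}(h+1)^{1/t}n^{1-1/t}.$$
Thus $h=\Omega(n^{1-t/\kappa})$. ■

### B. Linear maps

The following bound covers random projection, PCA, and every other linear map, even one chosen with full knowledge of the data.

*Theorem 4:* There is an absolute constant $A$ such that, for every $t$, there are arbitrarily large sets $D\subset\mathbb R^{t+1}$ with $(A,1)$-growth on which every linear map into $\mathbb R^t$ has $\max_ph_1(p)\ge n^{1/(t+2)}/90$.

*Proof:* Let $N\ge4$. Choose a $1/(4N)$-net $V$ and a $1/2$-net $V'$ of the unit sphere, with $|V|\le(9N)^{t+1}$ and $|V'|\le5^{t+1}$. For each pair $(v,v')\in V\times V'$, form the cluster $\{0,v',3v,4v,\dots,Nv\}$. Translate the clusters so that their origins lie on a line at spacing $10N$. Ball sizes are within absolute constant factors of $\min\{n,\max\{1,r\}\}$, and $n\le(45N)^{t+2}$.

The claim is clear for the zero map, so let $\Pi$ have operator norm 1. Since $\Pi$ has a nontrivial kernel, some $v\in V$ has $|\Pi v|\le1/(4N)$. Also, some $v'\in V'$ has $|\Pi v'|\ge1/2$. In their cluster, $v'$ is the nearest neighbour of the origin, yet all of $3v,\dots,Nv$ are closer after projection. The candidate count of that origin is at least $N-1\ge N/2$. ■

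A bounded candidate count therefore requires $t=\Omega(\log n)$ for linear maps in the worst case, matching the order used in [1]. For the same data sets, Corollary 1 needs only $t=2$.

## VI. DENSITY PRESERVATION AT EVERY POINT

The grid map preserves neighbours and leaves densities to be measured in the original space. The analysis in [1] also shows that $O(\epsilon^{-2}\log n)$ dimensions preserve every $d_k(p)$. We now replace $n$ by $n/k$, at the price of a small error in rank and with no growth assumption.

Allowing each point a few distorted distances is a form of slack [21]. The proof adapts the terminal embeddings of [22] and [23]. The new step is to cap the weights in their convex hull, which makes its Gaussian width independent of $n$.

*Theorem 5:* Let $D\subset\mathbb R^m$ have $n$ points, and let $0<\epsilon,\delta<1/2$. There is a map $f:\mathbb R^m\to\mathbb R^t$ with $t=O(\epsilon^{-2}\log(1/\delta))$ such that, for every $p\in\mathbb R^m$, all but at most $\delta n$ points $q\in D$ satisfy
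$$(1-\epsilon)|p-q|\le|f(p)-f(q)|\le(1+\epsilon)|p-q|.$$

*Proof:* Put $\eta=\delta/3$. For a centre $c\in D$, let $v_q=(q-c)/|q-c|$, with $v_c=0$. Call weights $(w_q)_{q\in D}$ *admissible* if $\sum|w_q|\le1$ and each $|w_q|\le1/(\eta n)$. Let $T_c$ be the set of sums $\sum w_qv_q$ with admissible weights. For $\theta=\sqrt{2\ln(1/\eta)}$,
$$\sum_qw_q\langle g,v_q\rangle\le\theta+\frac1{\eta n}\sum_q\max\{0,|\langle g,v_q\rangle|-\theta\}.$$
Each term of the last sum has expectation at most $\eta$, so $w(T_c)\le\theta+1$.

Let $\Pi$ be a Gaussian matrix, normalised as in Section II-C, whose number of rows is a large constant times $\epsilon^{-2}\ln(1/\eta)$. Call $c$ *good* if $\Pi$ changes lengths by at most $\epsilon$ on all of $T_c$, and on all but at most $\eta n$ of the vectors $v_q$. By the matrix deviation bound, the condition fails on $T_c$, or on any one pair $\{\pm v_q\}$, with probability at most $\eta^2/4$. By Markov's inequality, $c$ is good with probability at least $1-\eta/2$. Fix $\Pi$ so that at most $\eta n$ points are not good.

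For good $c$, set $f(c)=(\Pi c,0)$. These points satisfy the claim with at most $2\eta n$ exceptions.

For any other $p\in\mathbb R^m$, let $c$ be its nearest good point and $x=(p-c)/|p-c|$. By the minimax theorem,
$$\min_{|y|\le1}\max_{z\in T_c}\big(\langle x,z\rangle-\langle y,\Pi z\rangle\big)=\max_{z\in T_c}\big(\langle x,z\rangle-|\Pi z|\big)\le\epsilon.$$
Take a minimiser $y$. Fewer than $\eta n$ points $q$ have $|\langle x,v_q\rangle-\langle y,\Pi v_q\rangle|>\epsilon$. Otherwise, equal weights of suitable signs on those points would be admissible and would violate the bound. Set
$$f(p)=\Big(\Pi c+|p-c|\,y,\ \ |p-c|\sqrt{1-|y|^2}\Big).$$

For good $q$,
$$|f(p)-f(q)|^2=|p-c|^2-2|p-c||q-c|\langle y,\Pi v_q\rangle+|q-c|^2|\Pi v_q|^2.$$
Here $|p-c|\le|p-q|$ and $|q-c|\le2|p-q|$. For all but at most $3\eta n$ points of $D$, this expression applies and is within $16\epsilon|p-q|^2$ of $|p-q|^2$. Replacing $\epsilon$ by $\epsilon/16$ completes the proof. ■

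Put $j=\lfloor\delta n\rfloor$, and count images with multiplicity. For every $p\in D$ and every $j<k<n-j$, Theorem 5 gives
$$(1-\epsilon)\,d_{k-j}(p)\le d_k(f(p))\le(1+\epsilon)\,d_{k+j}(p).$$
Taking $\delta=k/(100n)$ yields dimension $O(\epsilon^{-2}\log(2n/k))$ with a 1% error in rank.

## VII. CONCLUSION

For data of bounded growth, any dimension above the growth exponent supports exact projection-indexed LOF with $O(k)$ candidates, at every point and for every $k$. In the worst case no dimension below the exponent does, and no fixed dimension does if the map must be linear.

Two questions remain open. One is the boundary case $t=\gamma$. The other is whether such maps can be built in near-linear time, with constants close to the candidate sizes $2k$ and $3k$ used in [1].
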